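\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Vo}{V_{\mathrm{orig}}}
\newcommand{\Vi}{V_{\mathrm{inte}}}
\newcommand{\Ve}{V_{\mathrm{ent}}^{\eta}}

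\title{A Short Proof of the Error Estimates for Exploratory Speculative Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ZTZ} approximate an entry-and-exit stopping problem by an exploratory control problem with intensity cap $M$ and temperature $\eta$. We give a short, self-contained proof of their error estimate, based on the joint density of the two trading times given the signal path. We assume only that the signal has Lipschitz coefficients, the utility is $\kappa$-H\"older, and the discount rate exceeds the $L^2$ growth rate of the signal. For $M\ge1$ and $0<\eta\le1$, the error is at most a constant times $M^{-\kappa/2}+\eta(1+\ln(M/\eta))$. This implies their bound $C(M^{-\kappa/2}+M^2\abs{\eta\ln\eta})$ whenever $\eta$ is bounded away from $1$. Their proof also takes $\eta$ small, and an example shows that their bound needs such a restriction.
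\end{abstract}

\section{Introduction}

Reinforcement learning (RL) offers a way to learn when to trade without first estimating a market model. To learn, the agent has to try actions that do not look best. In the continuous-time framework of \citet{WZZ}, this is arranged by letting the agent choose a distribution over actions and rewarding its entropy, with a weight $\eta$ called the temperature. Since the objective has been changed, one needs to know how much value is lost.

\citet{ZTZ} answer this question for a trader who opens a position once and later closes it. They first replace the two stopping times by Cox times with intensities in $[0,M]$, and then randomize the intensities under an entropy penalty. This gives three value functions, $\Vo$, $\Vi$ and $\Ve$. Their main result consists of their Theorems 2.9 and 3.6, which bound the two successive differences and are combined in their Remark 3.8 as
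\begin{equation}\label{eq:ZTZ}
0\le \Vo(p)-\Ve(p)\le C\left(M^{-\kappa/2}+M^2\abs{\eta\ln\eta}\right).
\end{equation}
Here $p$ is the initial signal and $\kappa$ is the H\"older exponent of the utility. The longest part of their proof, Appendix A.3, couples two controlled systems. It estimates the probability that the systems are in different trading regimes, and the distance between their entry prices.

The point of this paper is that no such coupling is needed. Once the signal path is fixed, a control affects only the law of the two trading times, and the density of that law is visibly Lipschitz in the control. We prove both estimates from scratch under the standing assumption of \citet{ZTZ}: Lipschitz coefficients, a H\"older utility and a sufficiently large discount rate (Assumption~\ref{ass} below).

\begin{itemize}
\item \textbf{Intensity cap.} For $M\ge1$, Theorem~\ref{thm:cap} gives $0\le\Vo-\Vi\le C(1+\abs p)M^{-\kappa/2}$. The proof uses one maximal inequality for the discounted signal. Keeping the discount factor in this inequality removes the hypotheses that optimal stopping times exist and that the signal has moments at those times.

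\item \textbf{Entropy penalty.} For $M\ge1$ and $0<\eta\le1$, Theorem~\ref{thm:ent} gives $0\le\Vi-\Ve\le C(1+\abs p)\eta+(2\eta/\rho)\ln(M^3/\eta)$. The coupling is replaced by the one-line inequality \eqref{eq:f-lip}. We need neither the higher-moment condition (Assumption 2) of \citet{ZTZ} nor their constraint linking $M$ to $\eta$, and the dependence on $M$ becomes logarithmic.
\end{itemize}

Together these give \eqref{eq:ZTZ} for all $M\ge1$ and $0<\eta\le\eta_0$, where $\eta_0<1$ is arbitrary and the constant depends on $p$ and $\eta_0$. Theorem 3.6 of \citet{ZTZ} is stated for $0<\eta<1$ but proved there for sufficiently small $\eta$. Section~\ref{sec:example} shows that it cannot hold uniformly as $\eta\uparrow1$.

We now turn to earlier work. Two ideas below are taken from \citet{ZTZ}: switching on the maximal intensity at a target stopping time, and replacing a control by a nearby density with bounded entropy. Stopping at a controlled rate, and the formula for its reward as an integral against a density, belong to the classical method of randomized stopping; see \citet{Krylov} and \citet{GS}. \citet{Dong24} brought this method into exploratory RL. Our Lemma~\ref{lem:density} is the two-time form of the classical formula.

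The closest results outside \citet{ZTZ} concern a single stopping time and a finite horizon. In that setting, \citet[Theorem 3.1]{CFL} already obtain the order $\eta(1+\ln(M/\eta))$, using the comparison theorem for backward SDEs and an estimate on the Gibbs generator. \citet[Lemmas 3.1 and 3.3]{BHW} obtain the cap error $M^{-1/2}$ for Lipschitz rewards, and use the same freezing of the exponential variable as in our Theorem~\ref{thm:cap}. For optimal switching with a different regularizer, \citet{Dong26} derives the order $\eta\ln(1/\eta)$ from the HJB system of a non-degenerate diffusion on a bounded domain. Our argument involves no backward equation, dynamic programming or optimal policy. Beyond basic It\^o calculus, it uses only Doob's inequality and the strong Markov property.

Section~\ref{sec:cap} describes the trading problem and treats the intensity cap. Section~\ref{sec:ent} treats the entropy penalty and deduces \eqref{eq:ZTZ}. Section~\ref{sec:example} contains the example, and Section~\ref{sec:conclusion} is a brief summary. The maximal inequality is proved in the appendix.

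\section{The trading problem and its intensity relaxation}\label{sec:cap}

\subsection{Original problem}

Let $W$ be a Brownian motion with respect to a filtration $(\cF_t)_{t\ge0}$ that satisfies the usual conditions. The signal solves
\begin{equation}\label{eq:sde}
dP_t=\mu(P_t)\,dt+\sigma(P_t)\,dW_t,\qquad P_0=p\in\bR.
\end{equation}
Fix a utility $U:\bR\to\bR$, a discount rate $\rho>0$ and real constants $\gamma,\iota,\Psi,R$, and put $G(x,b):=U(\gamma x-\iota b-\Psi-R)$. Entering at time $s$ and exiting at time $t\ge s$ pays
\[
\Gamma(s,t):=e^{-\rho t}G(P_t,P_s)\quad\text{if }t<\infty,\qquad \Gamma(s,\infty):=0.
\]
The original value is
\[
\Vo(p):=\sup_{\tau\le\nu}\E{\Gamma(\tau,\nu)},
\]
where $\tau,\nu$ range over $(\cF_t)$-stopping times with values in $[0,\infty]$. We write $\|\cdot\|_2$ for the $L^2(\bP)$ norm.

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}
\item $\mu$ and $\sigma$ are globally Lipschitz.
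\item $U$ is globally H\"older with exponent $\kappa\in(0,1]$.
\item There are $A\in(0,\rho)$ and $C_0>0$ such that $\|P_t\|_2\le C_0(1+\abs p)e^{At}$ for all $p\in\bR$ and $t\ge0$.
\end{enumerate}
\end{assumption}

This is Assumption 1 of \citet{ZTZ}. The third item is their condition $\rho>\hat A$ with the definition of $\hat A$ written out. From now on, $C$ is a constant that may change from line to line. It depends only on $\mu,\sigma,U,\rho,\gamma,\iota,\Psi,R$, and never on $p$, $M$, $\eta$ or a control.

Set $Z_t:=e^{-\rho t}(1+\abs{P_t})$ and $Z_\infty:=0$. Since $U$ grows at most linearly,
\begin{equation}\label{eq:growth}
\abs{\Gamma(s,t)}\le Ce^{-\rho t}\left(1+\abs{P_s}+\abs{P_t}\right)\le C(Z_s+Z_t),\qquad 0\le s\le t<\infty.
\end{equation}
For a stopping time $S$ and $h>0$, define the discounted oscillation
\[
D_S(h):=\sup_{S\le t\le S+h}e^{-\rho t}\abs{P_t-P_S}\quad\text{on }\{S<\infty\},\qquad D_S(h):=0\quad\text{otherwise}.
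\]

\begin{lemma}\label{lem:max}
Under Assumption~\ref{ass}, for every stopping time $S$ and every $h>0$,
\[
\mathbb{E}\Big[\sup_{t\ge0}Z_t\Big]\le C(1+\abs p),\qquad \E{D_S(h)}\le C\sqrt h\;\E{Z_S}.
\]
\end{lemma}

The proof is in Appendix~\ref{app}. By \eqref{eq:growth}, the first bound shows that $\Vo(p)$ is finite.

\subsection{Bounded intensities}

Let $E^a,E^b$ be independent standard exponential variables, jointly independent of $\cF_\infty$. Let $\cU$ be the set of $(\cF_t)$-predictable processes $u=(\alpha,\beta)$ with values in $[0,M]^2$. With $\inf\emptyset=\infty$, the control $u$ enters and exits at
\[
\tau^u:=\inf\Big\{t\ge0:\int_0^t\alpha_w\,dw\ge E^a\Big\},\qquad
\nu^u:=\inf\Big\{t\ge\tau^u:\int_{\tau^u}^t\beta_w\,dw\ge E^b\Big\}.
\]
Its reward rate is $r^u_t:=\beta_t\,G(P_t,P_{\tau^u})\ind{\tau^u<t\le\nu^u}$, and we set
\[
J(u):=\E{\int_0^\infty e^{-\rho t}r_t^u\,dt},\qquad \Vi(p):=\sup_{u\in\cU}J(u).
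\]

\citet{ZTZ} describe the same system through a regime process and an entry-price process. These are given explicitly by $\ind{\tau^u\le t}+\ind{\nu^u\le t}$ and $P_{\tau^u}\ind{\tau^u\le t}$, so their well-posedness condition holds for every $u\in\cU$. By the next lemma, so do their integrability conditions, and their two definitions of $\Vi$ agree.

\begin{lemma}\label{lem:density}
Under Assumption~\ref{ass}, every $u=(\alpha,\beta)\in\cU$ satisfies
\begin{equation}\label{eq:J}
J(u)=\E{\Gamma(\tau^u,\nu^u)}=\E{\int_0^\infty\!\!\int_0^t\Gamma(s,t)f^u(s,t)\,ds\,dt},
\end{equation}
where all three expressions converge absolutely and
\begin{equation}\label{eq:f}
f^u(s,t):=\alpha_s\beta_t\exp\Big(-\int_0^s\alpha_w\,dw-\int_s^t\beta_w\,dw\Big).
\end{equation}
\end{lemma}

\begin{proof}
Given $\cF_\infty$, the paths of $P,\alpha,\beta$ are fixed, while $E^a,E^b$ are still independent standard exponentials. Hence
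\[
\bP(\tau^u>s\mid\cF_\infty)=e^{-\int_0^s\alpha_w dw},\qquad
\bP(\nu^u>t\mid\cF_\infty,\tau^u)=e^{-\int_{\tau^u}^t\beta_w dw}\quad\text{on }\{\tau^u\le t\}.
\]
Both survival functions are absolutely continuous. Differentiating both shows that $f^u$ is the conditional density of $(\tau^u,\nu^u)$ on $\{0\le s\le t<\infty\}$. The remaining mass has $\nu^u=\infty$ and pays nothing, which gives the second equality in \eqref{eq:J}. Differentiating only the first survival function gives
\[
\E{e^{-\rho t}r^u_t\mid\cF_\infty}=\int_0^t\Gamma(s,t)f^u(s,t)\,ds,
\]
so $J(u)$ also equals the last expression in \eqref{eq:J}. To justify Fubini's theorem, run the same computation with $\abs G$ in place of $G$. All three expressions then equal $\E{\abs{\Gamma(\tau^u,\nu^u)}}$, which is finite by \eqref{eq:growth} and Lemma~\ref{lem:max}.
\end{proof}

\subsection{Error estimate for the intensity cap}

\begin{theorem}\label{thm:cap}
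Under Assumption~\ref{ass}, for all $p\in\bR$ and $M\ge1$,
\[
0\le\Vo(p)-\Vi(p)\le C(1+\abs p)M^{-\kappa/2}.
\]
If an optimal pair $(\tau^*,\nu^*)$ exists, the factor $1+\abs p$ may be replaced by $1+\E{Z_{\tau^*}+Z_{\nu^*}}$.
\end{theorem}

\begin{proof}
When $E^a,E^b$ are frozen at fixed values, $\tau^u\le\nu^u$ are $(\cF_t)$-stopping times. Conditioning on $(E^a,E^b)$ in \eqref{eq:J} therefore gives $J(u)\le\Vo(p)$, which is the first inequality.

For the second, take any stopping times $\tau\le\nu$ and let $u_t:=(M\ind{t>\tau},M\ind{t>\nu})$. This control trades at $\tau':=\tau+E^a/M$ and $\nu':=(\nu\vee\tau')+E^b/M$. With $\Delta:=(E^a+E^b)/M$, we have
\[
\tau\le\tau'\le\tau+\Delta,\qquad \nu\le\nu'\le\nu+\Delta.
\]
On $\{\nu=\infty\}$ both payoffs vanish. On $\{\nu<\infty\}$,
\begin{align*}
\Gamma(\tau,\nu)-\Gamma(\tau',\nu')
&=\big(1-e^{-\rho(\nu'-\nu)}\big)\Gamma(\tau,\nu)+e^{-\rho\nu'}\big(G(P_\nu,P_\tau)-G(P_{\nu'},P_{\tau'})\big)\\
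&\le C\Delta\,(Z_\tau+Z_\nu)+C\,D_\tau(\Delta)^\kappa+C\,D_\nu(\Delta)^\kappa,
\end{align*}
by \eqref{eq:growth}, the H\"older continuity of $U$, and $e^{-\rho\nu'}\le e^{-\kappa\rho\nu'}\le e^{-\kappa\rho\tau'}$.

Put $z:=\E{Z_\tau+Z_\nu}$. The delay $\Delta$ is independent of $\cF_\infty$ and has mean $2/M$. Conditioning on it, Lemma~\ref{lem:max} gives $\E{D_\tau(\Delta)+D_\nu(\Delta)}\le Cz\,\mathbb{E}[\sqrt\Delta]\le CzM^{-1/2}$. By \eqref{eq:J} and Jensen's inequality,
\[
\E{\Gamma(\tau,\nu)}-\Vi(p)\le CzM^{-1}+Cz^\kappa M^{-\kappa/2}\le C(1+z)M^{-\kappa/2}.
\]
Since $z\le C(1+\abs p)$ by Lemma~\ref{lem:max}, the supremum over $(\tau,\nu)$ gives the estimate. The choice $(\tau,\nu)=(\tau^*,\nu^*)$ gives the last assertion.
\end{proof}

\begin{remark}
As $Z_t\le1+\abs{P_t}$, the last assertion gives a constant that depends on $p$ only through the first moments of $P_{\tau^*}$ and $P_{\nu^*}$. It thus recovers Theorem 2.9 of \citet{ZTZ}, including the stated dependence of its constant.
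\end{remark}

\section{Randomized intensities and entropy regularization}\label{sec:ent}

\subsection{Exploratory problem}

A randomized control is a pair $\pi=(\pi^\alpha_t,\pi^\beta_t)_{t\ge0}$ of processes whose values are probability densities on $[0,M]$. It must be predictable, in the sense that the integral of any bounded Borel function against either density is a predictable process. Its entropy relative to the uniform law is
\[
\cH(\pi_t):=-\int_0^M\pi^\alpha_t(\lambda)\ln\big(M\pi^\alpha_t(\lambda)\big)\,d\lambda-\int_0^M\pi^\beta_t(\lambda)\ln\big(M\pi^\beta_t(\lambda)\big)\,d\lambda.
\]
Both integrals are nonnegative by Jensen's inequality, so $\cH\le0$. Let $\cA$ be the set of randomized controls with $\E{\int_0^\infty e^{-\rho t}\abs{\cH(\pi_t)}dt}<\infty$.

In \citet{ZTZ}, the trading times and the reward rate under $\pi$ are by definition those of the mean intensities
\[
\bar u^\pi_t:=\Big(\int_0^M\lambda\,\pi^\alpha_t(\lambda)\,d\lambda,\ \int_0^M\lambda\,\pi^\beta_t(\lambda)\,d\lambda\Big).
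\]
Since $\bar u^\pi\in\cU$, their other admissibility conditions are again automatic, and their exploratory value is
\[
\Ve(p):=\sup_{\pi\in\cA}J^\eta(\pi),\qquad
J^\eta(\pi):=J(\bar u^\pi)+\eta\,\E{\int_0^\infty e^{-\rho t}\cH(\pi_t)\,dt}.
\]

\subsection{Error estimate for the entropy penalty}

In the last expression of \eqref{eq:J}, the payoff $\Gamma(s,t)$ does not depend on the control. To compare two controls, it is therefore enough to compare two densities.

\begin{lemma}\label{lem:lip}
Let Assumption~\ref{ass} hold and let $M\ge1$. If $u=(\alpha,\beta)$ and $u'=(\alpha',\beta')$ in $\cU$ satisfy $\abs{\alpha-\alpha'}\le\varepsilon$ and $\abs{\beta-\beta'}\le\varepsilon$ everywhere for a constant $\varepsilon$, then
\[
\abs{J(u)-J(u')}\le C(1+\abs p)M^2\varepsilon.
\]
\end{lemma}

\begin{proof}
In \eqref{eq:f}, the two prefactors lie in $[0,M^2]$ and differ by at most $2M\varepsilon$. The two exponents are nonpositive and differ by at most $\varepsilon s+\varepsilon(t-s)=\varepsilon t$. Hence
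\begin{equation}\label{eq:f-lip}
\big|f^u(s,t)-f^{u'}(s,t)\big|\le 2M\varepsilon+M^2\varepsilon t\le M^2\varepsilon\,(2+t).
\end{equation}
By \eqref{eq:growth} and Assumption~\ref{ass}, $\E{\abs{\Gamma(s,t)}}\le C(1+\abs p)e^{-(\rho-A)t}$ for $s\le t$. So \eqref{eq:J} gives
\[
\abs{J(u)-J(u')}\le C(1+\abs p)M^2\varepsilon\int_0^\infty t(2+t)e^{-(\rho-A)t}\,dt,
\]
and the integral is finite because $A<\rho$.
\end{proof}

The factor $M^2$ is crude, but it will end up inside a logarithm.

\begin{theorem}\label{thm:ent}
Under Assumption~\ref{ass}, for all $p\in\bR$, $M\ge1$ and $0<\eta\le1$,
\[
0\le\Vi(p)-\Ve(p)\le C(1+\abs p)\,\eta+\frac{2\eta}{\rho}\ln\frac{M^3}{\eta}.
\]
For fixed $M$, moreover, $\Ve(p)\uparrow\Vi(p)$ as $\eta\downarrow0$.
\end{theorem}

\begin{proof}
Since $\cH\le0$ and $\bar u^\pi\in\cU$, the value $\Ve(p)$ is nonincreasing in $\eta$ and at most $\Vi(p)$. Only the upper bound remains.

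Let $\delta:=\eta/M^3\in(0,1]$. For $m\in[0,M]$, the interval
\[
I(m):=\big[(1-\delta)m,\ (1-\delta)m+\delta M\big]
\]
lies in $[0,M]$, contains $m$, and has length $\delta M$. Given $u=(\alpha,\beta)\in\cU$, let $\pi^\alpha_t$ and $\pi^\beta_t$ be the uniform densities on $I(\alpha_t)$ and $I(\beta_t)$. They are predictable, because $m\mapsto\int_{I(m)}\varphi(\lambda)\,d\lambda$ is continuous for bounded Borel $\varphi$. Also $\cH(\pi_t)=2\ln\delta$, so $\pi\in\cA$. Each component of $\bar u^\pi$ is within $\delta M$ of the corresponding component of $u$, and Lemma~\ref{lem:lip} yields
\[
\Ve(p)\ge J(\bar u^\pi)+\frac{2\eta}{\rho}\ln\delta\ge J(u)-C(1+\abs p)M^3\delta+\frac{2\eta}{\rho}\ln\delta.
\]
Substitute the value of $\delta$ and take the supremum over $u$.
\end{proof}

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass}, for all $p\in\bR$, $M\ge1$ and $0<\eta\le1$,
\begin{equation}\label{eq:main}
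0\le\Vo(p)-\Ve(p)\le C(1+\abs p)\big(M^{-\kappa/2}+\eta\big)+\frac{2\eta}{\rho}\ln\frac{M^3}{\eta}.
\end{equation}
Thus $\Ve(p)\to\Vo(p)$ whenever $M\to\infty$, $\eta\to0$ and $\eta\ln M\to0$. Furthermore, for each $\eta_0\in(0,1)$ there is a constant $C'$, depending only on the model, $p$ and $\eta_0$, such that
\begin{equation}\label{eq:ZTZ-ent}
0\le\Vi(p)-\Ve(p)\le C'M^2\abs{\eta\ln\eta}\qquad\text{for all }M\ge1,\ 0<\eta\le\eta_0.
\end{equation}
On the same range, \eqref{eq:ZTZ} holds with a constant of this kind.
\end{corollary}

\begin{proof}
Adding Theorems~\ref{thm:cap} and~\ref{thm:ent} gives \eqref{eq:main}. For $M\ge1$ and $\eta\le\eta_0$, we have $1+\ln M\le M^2$ and $\abs{\ln\eta}\ge\abs{\ln\eta_0}$. Therefore
\[
\eta+\eta\ln\frac{M^3}{\eta}\le3\eta(1+\ln M)+\abs{\eta\ln\eta}\le\Big(\frac{3}{\abs{\ln\eta_0}}+1\Big)M^2\abs{\eta\ln\eta}.
\]
Now Theorem~\ref{thm:ent} gives \eqref{eq:ZTZ-ent}, and adding Theorem~\ref{thm:cap} gives \eqref{eq:ZTZ}.
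\end{proof}

\begin{remark}
The feedback policies in \citet[Section 3.3]{ZTZ} let the exit intensity depend on the entry price. The results above also hold when such controls are admitted. Let the exit intensity after entry at time $s$ be $\beta_t(s)$, jointly measurable for the Borel $\sigma$-field in $s$ and the predictable $\sigma$-field in $(t,\omega)$, and treat $\pi^\beta_t(s)$ likewise. Lemma~\ref{lem:density} then holds with $\beta_t(s)$ and $\beta_w(s)$ in \eqref{eq:f}. Freezing $E^a,E^b$ still produces stopping times, since $\beta_t(\tau)\ind{t>\tau}$ is predictable for every stopping time $\tau$. Finally, \eqref{eq:f-lip} is pointwise in $s$, and in Theorem~\ref{thm:ent} one uses the interval $I(\beta_t(s))$.
\end{remark}

\section{A constant-signal example}\label{sec:example}

This section is not used in the proofs above. It shows that neither the condition $\eta\ln M\to0$ nor the restriction $\eta\le\eta_0<1$ can be removed from Corollary~\ref{cor:main}.

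Take $\mu=\sigma=0$, $p=0$, $U(x)=x$, $\Psi=0$, $R=1$ and $\rho=1/10$. Assumption~\ref{ass} holds, and so does Assumption 2 of \citet{ZTZ}, because $P\equiv0$. Here $\Gamma(s,t)=-e^{-\rho t}$, so $\Vo(0)=\Vi(0)=0$.

Put $\ell:=\ln\big(M/(1-e^{-M})\big)$. Any density $q$ on $[0,M]$ has nonnegative relative entropy with respect to the density $e^{-\lambda}/(1-e^{-M})$, which means that
\[
\int_0^Mq(\lambda)\ln\big(Mq(\lambda)\big)\,d\lambda\ge\ell-\int_0^M\lambda\,q(\lambda)\,d\lambda.
\]
Let $\pi\in\cA$ trade at times $\tau\le\nu$. Apply this inequality to $\pi^\alpha_t$ for $t\le\tau$ and to $\pi^\beta_t$ for $\tau<t\le\nu$. The mean intensities integrate to at most $E^a$ and $E^b$ over these two periods. Hence
\[
-J^\eta(\pi)\ge\E{e^{-\rho\nu}+\frac{\eta\ell}{\rho}\big(1-e^{-\rho\nu}\big)-\eta\,(E^a+E^b)},
\]
and consequently
\begin{equation}\label{eq:lower}
\Vi(0)-\Ve(0)\ge\min\{1,10\eta\ell\}-2\eta.
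\end{equation}

Since $\ell\ge\ln M$, the error can vanish as $\eta\to0$ only if $\eta\ln M\to0$.

Now let $M=1$. The constraint linking $M$ to $\eta$ in Theorem 3.6 of \citet{ZTZ} then holds for every $\eta\in(0,1)$. Since $\ell>2/5$, \eqref{eq:lower} shows that the error is at least $1/2$ at $\eta=1/4$, and by monotonicity at every larger $\eta$. But $\abs{\eta\ln\eta}\to0$ as $\eta\uparrow1$, so no single constant makes \eqref{eq:ZTZ-ent} true on all of $(0,1)$.

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, both error estimates come from simple modifications of a given strategy. With cap $M$, any pair of stopping times can be followed with a delay of order $1/M$, at a cost of at most order $M^{-\kappa/2}$. Spreading each intensity over a fraction $\delta$ of $[0,M]$ costs at most order $M^3\delta$ in reward and exactly $(2\eta/\rho)\ln(1/\delta)$ in entropy. The choice $\delta=\eta/M^3$ gives \eqref{eq:main} for $M\ge1$ and $0<\eta\le1$.

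\appendix
\section{Proof of Lemma~\ref{lem:max}}\label{app}

With Lipschitz coefficients, \eqref{eq:sde} has a unique continuous strong solution, and this solution is a time-homogeneous strong Markov process \citep[Chapter 2]{Mao}. The process $Y_t:=e^{-\rho t}(P_t-p)$ starts at $0$ and satisfies $dY_t=b_t\,dt+v_t\,dW_t$, where
\[
b_t:=e^{-\rho t}\big(\mu(P_t)-\rho(P_t-p)\big),\qquad v_t:=e^{-\rho t}\sigma(P_t).
\]
Assumption~\ref{ass} gives $\|b_t\|_2+\|v_t\|_2\le C(1+\abs p)e^{-(\rho-A)t}$. By Doob's $L^2$ inequality and the It\^o isometry,
\begin{equation}\label{eq:doob}
\mathbb{E}\Big[\sup_{t\le h}\abs{Y_t}\Big]\le\int_0^h\|b_t\|_2\,dt+2\Big(\int_0^h\|v_t\|_2^2\,dt\Big)^{1/2}\le C(1+\abs p)\min\{1,\sqrt h\}.
\end{equation}
Since $Z_t\le1+\abs p+\abs{Y_t}$, letting $h\to\infty$ proves the first bound. For the second, apply the strong Markov property on $\{S<\infty\}$ and use \eqref{eq:doob} with initial value $P_S$:
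\[
\E{D_S(h)\mid\cF_S}\le Ce^{-\rho S}(1+\abs{P_S})\sqrt h=C\sqrt h\,Z_S.
\]
On $\{S=\infty\}$, both $D_S(h)$ and $Z_S$ vanish. Taking expectations completes the proof. \qed

\end{document}
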